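# The number of facets of an integer hull with many knapsack-cover constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many facets the integer hull of $m$ linear inequalities can have when the number $t$ of variables is fixed. Up to factors polynomial in the bit size of the data, the classical upper bound is $m^{\lfloor t/2\rfloor^2}$, and its attainability has been posed as an open problem. We show that, up to such factors, the best possible exponent of $m$ is

$$\frac{t^2}{4}-\frac{t\log_2 t}{8}+O(t).$$

The classical exponent is therefore correct to leading order, but too large for all sufficiently large $t$. The lower bound holds already for systems of knapsack-cover constraints whose data are polynomially bounded in $m$. The upper bound applies to the faces of all dimensions of every rational integer hull.

## 1 Introduction

Let $C$ be an $m\times t$ matrix and $b$ an $m$-vector, both with positive integer entries. We consider the polyhedron

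$$P_{\rm KC}(C,b):=\operatorname{conv}\Big\{y\in\mathbb Z^t_+:\ \sum_{j=1}^t C_{ij}y_j\ge b_i\ \text{ for } i=1,\dots,m\Big\}.$$

It describes the purchase of $t$ types of capacity to cover $m$ requirements. For $m=1$ it is the integer knapsack-cover polyhedron, whose facets Mazur & Hall [11] augment to facets of the integer capacity-cover polyhedron. They point out that $t$ is small in their applications, so the knapsack-cover facets might be listed in advance, if they are not too numerous. We study how their number grows when $t$ stays fixed and constraints are added.

Say that a system of inequalities has *size* $\varphi\ge1$ if its data are integers of absolute value at most $2^\varphi$. Let $e(t)$ be the infimum of the numbers $e$ with the following property: for some constant $c$, the integer hull of every system of $m$ inequalities of size $\varphi$ in $t$ variables has at most $c\,m^e\varphi^c$ facets. Our main result is that

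$$e(t)=\frac{t^2}{4}-\frac{t\log_2t}{8}+O(t), \tag{1}$$

and that the same formula holds if only the polyhedra $P_{\rm KC}(C,b)$ are admitted. Theorem 1 gives the upper bound, and Theorem 2 gives the lower bound.

### 1.1 Overview and placement

The corresponding question for vertices is settled. Following Shevchenko [14] and Hayes & Larman [9], Cook, Hartmann, Kannan & McDiarmid [6] proved the bound $O(m^t\varphi^{t-1})$. Bárány, Howe & Lovász [3] showed that the power of $\varphi$ is needed. Chirkov obtained the sharp order $m^{\lfloor t/2\rfloor}\varphi^{t-1}$; see the survey by Zolotykh [16].

For facets, Chirkov's bound and McMullen's Upper Bound Theorem [12] give

$$O\big(m^{\lfloor t/2\rfloor^2}\varphi^{(t-1)\lfloor t/2\rfloor}\big).$$

The survey [16] closes by asking whether this is attainable. Formula (1) answers the question as far as the exponent of $m$ is concerned, up to a term linear in $t$. We do not optimize the power of $\varphi$, and ours is larger than the classical one. Exponentially many facets are known to occur in growing dimension, even with one integer variable; see Hildebrand, Oertel & Weismantel [10]. In fixed dimension we know of no earlier lower bound with an exponent superlinear in $t$.

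Here is where the two terms of (1) come from. Counting facets amounts to counting boundary simplices with $t/2$ vertices, and there are about $m^{t/2}$ choices for each vertex. This gives $t^2/4$. About $\sqrt t$ vertices can be chosen independently with almost no loss. Beyond that number, parity forces a loss of one dimension per vertex each time the number of vertices doubles. A typical vertex thus loses $\frac12\log_2t$ dimensions, and each dimension is worth a factor $m^{1/2}$.

The upper bound uses the reflection argument of [6, 9, 14], and Macbeath regions, which Bárány & Larman [4] applied to integer hulls. Its parity step is a version, for affine subspaces, of the midpoint argument behind Doignon's theorem [7]. The lower bound starts from a deformed product in the sense of Amenta & Ziegler [1]. Deformed products that project onto a parabola also appear in Bach, Disser, Huiberts & Mosis [2]. The main new steps are Propositions 6 and 8, which identify the threshold $\sqrt t$ from the two sides.

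### 1.2 Some notation

We write $[n]$ for $\{1,\dots,n\}$ and $\mathbf e_j$ for a unit vector. Logarithms have base 2, and a *flat* is an affine subspace. The constant in $O(t)$ is absolute. All other implied constants may depend on $t$, but not on $m$ or on the data.

## 2 Vertices of the integer hull

In Sections 2 and 3 we fix a system $a_iy\le b_i$, $i\in[m]$, of size $\varphi$, with nonempty integer hull $K$.

We may assume that the system includes upper and lower bounds on all variables. Indeed, $K$ is generated by integer points and rays with entries $2^{O(\varphi)}$ [13, Theorem 17.1]. Each face is therefore affinely spanned by its integer points in a box of that radius. Adding the box does not decrease the number of faces, and it changes $m$ and $\varphi$ by constant factors.

Define

$$\sigma_i(y):=b_i+\tfrac12-a_iy,\qquad P:=\{y:\sigma_i(y)\ge0\text{ for all }i\}.$$

Then $K$ is the integer hull of the polytope $P$. We have $\sigma_i\ge\frac12$ on $K$, and $\sigma_i\le2^{O(\varphi)}$ on $P$.

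The first proposition is the form of the classical vertex count that we need.

**Proposition 1** *Let $A$ be a flat of dimension $d$. Then $K\cap A$ can be partitioned into $O(m^{d/2}\varphi^{t+1})$ classes such that $\sigma_i(y')\le2\sigma_i(y)$ for all $i$ whenever $y$ and $y'$ lie in the same class. Each class contains at most one vertex of $K$.*

**Proof.** A polytope of dimension at most $d$ with at most $m$ facets has a triangulation with $O(m^{\lfloor d/2\rfloor})$ simplices (see [5] or [16]). Triangulate $P\cap A$ in this way. Choose $\theta=2^{-O(\varphi)}$ so that $(t+1)\theta\sigma_i\le\frac14$ on $P$ for all $i$. Split $[0,1]$ into $[0,\theta]$ and $O(\varphi)$ intervals whose endpoints have ratio at most $\frac32$.

Classify a point by a simplex containing it and by the intervals containing its barycentric coordinates. Corresponding coordinates of two points $y,y'$ in one class satisfy $\mu'\le\frac32\mu+\theta$. Hence

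$$\sigma_i(y')\le\tfrac32\sigma_i(y)+\tfrac14\le2\sigma_i(y).$$

If $y$ and $y'$ are distinct integer points of one class, then $2y-y'$ is an integer point of $P$, so $y$ is not a vertex. ■

**Proposition 2** *Let $M\subseteq\mathbb R^t$ be a convex body symmetric about the origin, and let $\delta,\gamma>0$ be constants. Let $V$ be the span of $\mathbb Z^t\cap\delta M$. Then any translate of $\gamma M$ meets only $O(1)$ of the flats $z+V$ with $z\in\mathbb Z^t$.*

**Proof.** Suppose $z+V$ meets $y+\gamma M$. By rounding in a basis of $V$ taken from $\mathbb Z^t\cap\delta M$, we find an integer point of $z+V$ in $y+(\gamma+t\delta)M$. Integer points of different flats differ by a vector outside $\delta M$. The translates of $\frac\delta2M$ centered at the chosen points are therefore disjoint, and comparing volumes gives the bound. ■

From now on let $\delta:=2^{-t}/(2t)$. For a nonempty set $J$ of vertices of $K$, define

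$$M_J:=\{u:\ |a_iu|\le\max_{v\in J}\sigma_i(v)\text{ for all }i\},\qquad V_J:=\operatorname{span}(\mathbb Z^t\cap\delta M_J).$$

Both $M_J$ and $V_J$ grow with $J$, and $M_J$ contains all differences of points of $J$. One may think of $V_J$ as the space of directions in which integer points are dense near the middle of $J$.

Put $\ell:=\lceil\sqrt t\,\rceil$. We call $J$ *thin* if $|J|=\ell$ and $\dim V_J\le t-2\ell$.

**Proposition 3** *There are $O(m^{\ell(t-\ell)/2}\varphi^{2\ell(t+1)})$ thin sets.*

**Proof.** Apply Proposition 1 with $A=\mathbb R^t$, and fix a class and a point $y^0$ in it. Let $M^0:=\{u:|a_iu|\le\sigma_i(y^0)\text{ for all }i\}$, and let $V^0$ be the span of $\mathbb Z^t\cap\frac\delta2M^0$. If the centroid of a thin set $J$ lies in this class, then

$$\tfrac12\sigma_i(y^0)\le\max_{v\in J}\sigma_i(v)\le2\ell\,\sigma_i(y^0)\quad\text{for all }i.$$

It follows that $V^0\subseteq V_J$ and $J\subseteq y^0+2\ell M^0$.

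By Proposition 2, the points of $J$ lie in $O(1)$ flats determined by the class, each of dimension at most $t-2\ell$. Proposition 1 now bounds the number of thin sets by

$$O(m^{t/2}\varphi^{t+1})\cdot O(m^{(t-2\ell)/2}\varphi^{t+1})^\ell .$$

Since $t\le\ell^2$, this proves the claim. ■

Next define

$$\rho(J):=\dim V_J+\dim(\operatorname{aff}J+V_J).$$

This function is monotone, and $2\dim V_J\le\rho(J)\le2t$. When $|J|\ge2$, we call $v\in J$ *redundant in $J$* if $\rho(J\setminus v)=\rho(J)$. Equivalently, $V_{J\setminus v}=V_J$ and $v\in\operatorname{aff}(J\setminus v)+V_J$.

**Proposition 4** *Fix a set $J'$ of at most $t$ vertices. The vertices $v\notin J'$ that are redundant in $J'\cup\{v\}$ lie in $O(1)$ translates of $V_{J'}$.*

**Proof.** Let $v$ be such a vertex, and put $J:=J'\cup\{v\}$. Work in the quotient by $V_J=V_{J'}$, and let $\Lambda$ be the image of $\mathbb Z^t$. Choose $v_0,\dots,v_d\in J'$, independently of $v$, whose images form an affine basis of the image of $J'$. In the quotient,

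$$v-v_0=\sum_{j=1}^d\mu_j(v_j-v_0).$$

Let $E$ be the span of the vectors $v_j-v_0$. Any $d$ independent vectors among $v-v_0,v_1-v_0,\dots,v_d-v_0$ span a parallelepiped inside the image of $tM_J$. By Proposition 2, it contains $O(1)$ points of $\Lambda$. Its determinant with respect to $\Lambda\cap E$ is therefore a bounded integer. By Cramer's rule, each $\mu_j$ has $O(1)$ possible values. ■

## 3 An upper bound on the number of faces

We now show that every large simplex on the boundary of $K$ has a part with few possibilities, given the rest of the simplex.

### 3.1 Triangulating the boundary

Order the vertices of $K$ arbitrarily, and take the *pulling triangulation* of its boundary. That is, triangulate each proper face by joining its first vertex to the already triangulated facets of that face which miss this vertex. We identify a simplex with its vertex set. Let $N_q$ be the number of simplices with $q$ vertices, so that $N_0=1$.

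Each proper face of $K$ contains a simplex with the same affine hull. The triangulation is combinatorially the boundary of a simplicial polytope. By the Dehn–Sommerville equations [15, Chapter 8], all its face numbers are fixed linear combinations of the $N_q$ with $q\le t/2$. Hence

$$\#\{\text{faces of }K\}=O\Big(\sum_{q\le t/2}N_q\Big). \tag{2}$$

We need one further property. Let $v_1,\dots,v_q$ be the vertices of a simplex, in order, and let $F_i$ be the smallest face of $K$ containing $v_i,\dots,v_q$. By construction, $v_i$ is the first vertex of $F_i$. Thus $K\supsetneq F_1\supsetneq F_2\supsetneq\cdots$, and

$$\dim F_i\le t-i. \tag{3}$$

### 3.2 A parity argument

Let $S$ be a finite set of integer points, with a rational linear subspace $U_v$ attached to each $v\in S$. For $J\subseteq S$, put $W_J:=\sum_{v\in J}U_v$.

A *bundle* is a nonempty set $J\subseteq S$ with weights $\lambda_v\ge2^{1-|J|}$, summing to 1, such that the flat

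$$\sum_{v\in J}\lambda_vv+W_J$$

contains an integer point. Its *codimension* is that of $W_J$. It is *$L$-robust* if deleting fewer than $L$ elements of $J$ never changes $W_J$.

**Proposition 5** *Let $s,h\ge0$ and $L\ge1$ be integers. Suppose that every $U_v$ has codimension at most $s$, and that $|S|\ge2^s\big(L+(s+1)2^h\big)$. Then $S$ contains a $2^h$-robust bundle with at least $L$ elements.*

**Proof.** Suppose the flats of two disjoint bundles contain integer points $z$ and $z'$ that are congruent modulo 2. We can *merge* the bundles by taking their union and halving all weights, since the new flat contains $(z+z')/2$. A rational flat of codimension $r$ that contains an integer point meets $2^{t-r}$ of the $2^t$ parity classes. Thus, among any $2^r+1$ disjoint bundles of codimension at most $r$, two can be merged.

Start with the singletons, and give them level 0. We maintain the following property: a bundle of codimension $r$ and level $i$ is $2^i$-robust and has at most $2^{s-r+i}$ elements. As long as possible, merge two bundles $J,J'$ with the same codimension and the same level $i<h$.

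- If $W_J=W_{J'}$, the union is $2^{i+1}$-robust. Give it level $i+1$.
- If $W_J\ne W_{J'}$, the union is $2^i$-robust and has smaller codimension. Give it level $i$.

In both cases the property is preserved.

At the end, there are at most $2^r$ bundles of codimension $r$ at each level $i<h$. Together these contain at most

$$\sum_{r=0}^s\sum_{i<h}2^{s+i}\le(s+1)2^{s+h}$$

elements. So at least $2^sL$ elements lie in bundles of level $h$. Merge those bundles, regardless of codimension, until at most $2^s$ remain. They stay $2^h$-robust, and one of them has at least $L$ elements. ■

### 3.3 Counting simplices

For a simplex $S$ and $v\in S$, define

$$U_v:=\bigcap\{V_J:\ J\subseteq S\text{ and }v\text{ is redundant in }J\},$$

where an empty intersection means $\mathbb R^t$. Apply Proposition 4 to each subset of $S\setminus v$. It shows that $S\setminus v$ determines the flat $v+U_v$ up to $O(1)$ possibilities.

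**Proposition 6** *Let $t$ be sufficiently large, and let $s\ge0$ be an integer. If a simplex $S$ has at least $6\ell\,2^s$ vertices, then either $S$ has a thin subset, or $\operatorname{codim}U_v>s$ for some $v\in S$.*

**Proof.** Suppose that neither conclusion holds.

*(a) Every $E\subseteq S$ with $|E|\ge5\ell$ satisfies $\dim V_E\ge t-s$.* Remove elements from $E$ one at a time until $\ell$ remain. If $\rho$ dropped at every step, the final set would have $\rho\le2t-4\ell$ and would be thin. So some $v$ is redundant in some $J\subseteq E$. Then $U_v\subseteq V_J\subseteq V_E$.

*(b) If $J\subseteq S$ and $|J|\ge5\ell+2s+1$, then $U_v\subseteq V_J$ for all but at most $2s$ elements $v\in J$.* Otherwise, remove $2s+1$ exceptional elements one at a time. By (a), $\rho$ stays between $2t-2s$ and $2t$, so at some step it does not drop. The element $v$ removed at that step is redundant in a subset $J'$ of $J$. This gives $U_v\subseteq V_{J'}\subseteq V_J$, contrary to the choice of $v$.

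*(c) The contradiction.* Let $S'$ be $S$ without its first $s$ vertices. By (3), $S'$ lies in a face $F$ of $K$ with $\dim F<t-s$. Choose $h$ with $2s<2^h\le4s+1$. Since $|S|\le t$, we have $s\le\log t$. For large $t$ it follows that

$$|S'|\ge6\ell\,2^s-s\ge2^s\big(5\ell+2s+1+(s+1)2^h\big).$$

Proposition 5 gives a $2^h$-robust bundle $J\subseteq S'$ with at least $5\ell+2s+1$ elements. Deleting the exceptional elements of (b) does not change $W_J$, so $W_J\subseteq V_J$. Hence, with $w:=\sum_{v\in J}\lambda_vv\in F$, the flat $w+V_J$ contains an integer point $z$.

Take a basis $u_1,\dots,u_d$ of $V_J$ in $\mathbb Z^t\cap\delta M_J$. We may choose $z$ so that $w=z+\sum_j\mu_ju_j$ with all $|\mu_j|\le\frac12$. The $2^d$ integer points $z+\sum_j\pm u_j$ lie in $w+2^{-t}M_J$. This set is contained in $P$, because every $\lambda_v$ is at least $2^{-t}$.

These $2^d$ points therefore lie in $K$, and $w$ is in the relative interior of their convex hull. So the face $F$ contains all of them. By (a), $\dim F\ge d\ge t-s$, a contradiction. ■

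**Theorem 1** *The integer hull of $m$ inequalities of size $\varphi$ in $t$ variables has $O(m^{E(t)}\varphi^{t(t+1)})$ faces, where*

$$E(t)=\frac{t^2}{4}-\frac{t\log t}{8}+O(t).$$

**Proof.** For bounded $t$, use (2), Proposition 1 and $N_q\le N_1^q$. So let $t$ be large.

For $6\ell\le q\le t/2$, let $s_q$ be the largest integer with $6\ell\,2^{s_q}\le q$. For $q<6\ell$, put $s_q:=0$. We claim that

$$N_q=O\Big(\varphi^{2q(t+1)}\prod_{j=1}^qm^{(t-s_j)/2}\Big). \tag{4}$$

For $q<6\ell$, this again follows from $N_q\le N_1^q$. For larger $q$, apply Proposition 6 with $s=s_q$.

- A simplex with a thin subset consists of that subset and a simplex with $q-\ell$ vertices.
- In any other simplex, some vertex lies in a flat of dimension less than $t-s_q$. The other vertices determine this flat up to $O(1)$ possibilities.

Propositions 3 and 1 give

$$N_q\le O\big(m^{\ell(t-\ell)/2}\varphi^{2\ell(t+1)}\big)N_{q-\ell}+O\big(m^{(t-s_q)/2}\varphi^{t+1}\big)N_{q-1}.$$

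Since $s_j\le\ell$ for all $j$, (4) follows by induction.

Finally, $s_j\ge\log(j/(12\ell))$ for all $j$. With $k:=\lfloor t/2\rfloor$, this yields

$$\sum_{j=1}^ks_j\ge\log k!-k\log(12\ell)=\frac{t\log t}{4}-O(t).$$

Substituting into (4) and (2) completes the proof. ■

## 4 Knapsack-cover systems with many facets

We now construct examples that match Theorem 1. Throughout this section the dimension is fixed and $m$ is large. A rational number is *short* if its numerator and denominator are bounded by a fixed power of $m$. Inequalities and affine maps are short if their coefficients are. In an error term such as $\theta m^{O(1)}$, the exponent does not depend on the parameter $\theta$.

### 4.1 A motivating example

Consider the $2k$-dimensional flat

$$\mathcal A_k:=\Big\{(\lambda,X,Z)\in\mathbb R^k\times\mathbb R^k\times\mathbb R:\ \sum_j\lambda_j=1\Big\}.$$

It contains the $k$ parabolas $x\mapsto(\mathbf e_j,x\mathbf e_j,x^2)$. Take $N+1$ points on each parabola, and for each $j$ choose two consecutive parameter values $x_j',x_j''$. The inequality

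$$Z\ge\sum_{j=1}^k\big((x_j'+x_j'')X_j-x_j'x_j''\lambda_j\big)$$

holds at all the points, and it is tight at $2k$ affinely independent ones. So their convex hull has at least $N^k$ facets.

We shall imitate this configuration using only $O(m)$ inequalities. One parabola with $N=m^a$ requires $2a$ variables. Selecting one of $k$ parabolas with binary variables would cost another $\log k$ variables. We save half of that cost by placing about $\sqrt k$ parabolas over each binary vector.

### 4.2 One parabola

Fix an integer $a\ge1$. Let $\varepsilon:=m^{-c}$ for an integer constant $c\ge2$, so that $\varepsilon\le1/(16m)$. For $d\in\{0,\dots,m\}^a$, define

$$\bar x_a(d):=d_a,\qquad\bar x_i(d):=d_i+\varepsilon\bar x_{i+1}(d)\quad(i<a).$$

Let $p(d)\in\mathbb R^{2a}$ be the point with coordinates $x_i=\bar x_i(d)$ and $z_i=\bar x_i(d)^2$.

Write $\xi_i:=x_i-\varepsilon x_{i+1}$. Let $T\subseteq\mathbb R^{2a}$ be defined by the $O(m)$ short inequalities

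$$0\le x_i\le2m,\quad0\le z_i\le4m^2\qquad(i\in[a]), \tag{5}$$

$$z_i-\varepsilon^2z_{i+1}-2hx_i+h^2\ge\tfrac12|\xi_i-h|\qquad(i<a,\ h\in[m]), \tag{6}$$

$$z_a\ge(2h-1)x_a-h(h-1)\qquad(h\in[m]). \tag{7}$$

For $1\le r<a$, let $G\subseteq\mathbb R^{2r+2}$ be defined by (5) for $i\le r+1$ and (6) for $i\le r$. Thus $G$ contains the projection of $T$ onto its first $r+1$ pairs of coordinates.

For $d\in D:=[m]^a$, put $d^-:=d-\mathbf e_a$ and

$$\alpha_i(d):=\bar x_i(d)+\bar x_i(d^-),\qquad\beta_i(d):=\bar x_i(d)\,\bar x_i(d^-),\qquad g_i^d:=z_i-\alpha_i(d)x_i+\beta_i(d).$$

**Proposition 7** *For every $d\in D$, the points $p(d)$ and $p(d^-)$ lie in $T$, and $g_1^d\ge0$ on $T$. On $G$ we have*

$$g_1^d\ge\tfrac14\varepsilon^{2r-2}\Big(\sum_{i=1}^r|\xi_i-d_i|-32\varepsilon^2m^2\Big). \tag{8}$$

**Proof.** Both points satisfy (5) and (7). At either point, the left side of (6) equals $\Delta(\Delta+2\varepsilon x_{i+1})$, where $\Delta=d_i-h$ is an integer. This is at least $|\Delta|/2$.

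For $i<a$, expanding the definitions gives

$$g_i^d=(z_i-\varepsilon^2z_{i+1}-2d_ix_i+d_i^2)-\varepsilon\alpha_{i+1}(d)(\xi_i-d_i)+\varepsilon^2g_{i+1}^d.$$

Since $0\le\varepsilon\alpha_{i+1}(d)\le\frac14$, inequality (6) implies

$$g_i^d\ge\tfrac14|\xi_i-d_i|+\varepsilon^2g_{i+1}^d.$$

On $T$ we have $g_a^d\ge0$ by (7). On $G$ we have $g_{r+1}^d\ge-8m^2$ by (5). Iterating proves both claims. ■

### 4.3 Many parabolas at the cost of two variables

For $\mathbf d=(d^1,\dots,d^q)\in D^q$, define

$$f_{\mathbf d}(\lambda,X):=\sum_{j=1}^q\big(\alpha_1(d^j)X_j-\beta_1(d^j)\lambda_j\big).$$

Let $\mathcal L\subseteq D^q$. A *model of $\mathcal L$ in $\mathbb Z^p\times\mathbb R^n$ with error $\nu$* consists of a polytope $Q\subseteq\mathbb R^{p+n}$, given by $O(m)$ short inequalities, and a short affine map $R:\mathbb R^{p+n}\to\mathcal A_q$. Writing $Q^*:=Q\cap(\mathbb Z^p\times\mathbb R^n)$, we require the following.

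- For all $j\in[q]$, $d\in D$ and $x\in\{\bar x_1(d),\bar x_1(d^-)\}$, some point of $Q^*$ is mapped to within $\nu$ of $(\mathbf e_j,x\mathbf e_j,x^2)$. These points, the *witnesses*, have a short common denominator.
- For all $\mathbf d\in\mathcal L$, the inequality $Z\ge f_{\mathbf d}-\nu$ holds on $R(Q^*)$.

We call $\mathcal L$ *realizable* in $\mathbb Z^p\times\mathbb R^n$ if it has a model with error $m^{-c'}$ for every constant $c'$. By Proposition 7, $D$ is realizable in $\mathbb R^{2a}$.

The next proposition accommodates about $\sqrt a$ parabolas with only two more variables. The polytope will have many mixed-integer points besides the intended ones. The point is that these do not spoil the inequalities we want.

**Proposition 8** *Suppose $1\le q<r<a$ and $q(2r+3)\le2a-r$. If $c$ is sufficiently large in terms of $r$, then some $\mathcal L\subseteq D^q$ with $|\mathcal L|=\Omega(m^{aq})$ is realizable in $\mathbb Z^{r+2}\times\mathbb R^{2a-r}$.*

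**Proof.** *(a) The set $\mathcal L$.* For $\mathbf d\in D^q$, let $B$ be the $r\times q$ matrix whose $j$-th column consists of the first $r$ entries of $d^j$. Put $\mathbf d$ in $\mathcal L$ if the columns of $B$ extend to a basis of $\mathbb Z^r$. For $q<r$, the probability that $q$ independent uniform points of $[m]^r$ have this property tends to a positive limit; see Elizalde & Woods [8]. Hence $|\mathcal L|=\Omega(m^{aq})$.

For $\mathbf d\in\mathcal L$, the $q\times q$ minors of $B$ have greatest common divisor 1. Combining the corresponding adjugate matrices with Bézout coefficients gives an integer left inverse $B^+$. Its entries are at most $m^{c_0}$ in absolute value, where $c_0$ depends only on $r$. We take $c\ge c_0+2$.

*(b) The polytope.* Use variables $(\zeta,\pi,y)\in\mathbb R^2\times\mathbb R^r\times\mathbb R^{2a-r}$, of which $\zeta$ and $\pi$ are to be integer. Among the coordinates of $y$, reserve disjoint groups $\lambda_j\in\mathbb R$ and $u_j\in\mathbb R^{2r+2}$ for $j\in[q]$. Write $\xi$ for the linear map $(\xi_1,\dots,\xi_r)$. Define $Q_0$ by setting the unreserved coordinates of $y$ to zero and requiring

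$$\lambda\ge0,\qquad\sum_j\lambda_j=1,\qquad u_j\in\lambda_jG,\qquad\pi=\sum_j\xi(u_j),\qquad\zeta=\sum_j\lambda_j(j,j^2).$$

Here $u_j\in\lambda_jG$ stands for the homogenized inequalities of $G$. So $Q_0$ is a polytope with $O(m)$ short constraints.

For $v\in\mathbb R^{2a}$, let $v'$ be $v$ with the coordinates $x_1,\dots,x_r$ deleted. The map $v\mapsto(\xi(v),v')$ is a linear bijection. Let $\Phi_j(v)$ be the vector $y$ in which $\lambda_j=1$, the group $u_j$ holds the first $r+1$ coordinate pairs of $v$, and all other coordinates vanish. Define

$$\iota_j(v):=\big((j,j^2),\ \xi(v),\ \Phi_j(v)+\theta v'\big).$$

For $\theta=0$ we have $\iota_j(T)\subseteq Q_0$. For all but $O(1)$ values of $\theta$, each $\iota_j$ is a bijection onto the flat $\zeta=(j,j^2)$. This is because its determinant, in the coordinates $(\xi(v),v')$, is a monic polynomial in $\theta$. Choose such a $\theta$, positive and short, and as small as needed below.

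We define $Q$ by two families of inequalities.

- Relax each constraint of $Q_0$ by an amount $\theta m^{O(1)}$ large enough to admit all the sets $\iota_j(T)$.
- For each $j$, take the inequalities in $(\pi,y)$ that describe $\iota_j(T)$ within its flat, and relax them by $H(\zeta_2-2j\zeta_1+j^2)$.

At $\zeta=(i,i^2)$, the last quantity is $H(i-j)^2$. For a sufficiently large short $H$, therefore,

$$Q\cap\{\zeta=(j,j^2)\}=\iota_j(T)\qquad(j\in[q]). \tag{9}$$

A solution of a linear system moves by at most a fixed multiple of a change in the right-hand side [13, Theorem 10.5]. For a short matrix in fixed dimension, that multiple is $m^{O(1)}$. So every point of $Q$ is within $\theta m^{O(1)}$ of $Q_0$.

Let $X_j$ be the $x_1$-coordinate of $u_j$, and let $Z$ be the sum of the $z_1$-coordinates of all the $u_j$. Let $R$ return $(\lambda,X,Z)$, with $\lambda_1$ replaced by $1-\sum_{j>1}\lambda_j$. The points $\iota_j(p(d))$ and $\iota_j(p(d^-))$ have $\pi=(d_1,\dots,d_r)$. They serve as witnesses, with error $\theta m^{O(1)}$.

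*(c) The inequalities.* Fix $\mathbf d\in\mathcal L$. At a point of $Q_0$, write $u_j=\lambda_j\tilde u_j$ with $\tilde u_j\in G$. By (8) and the triangle inequality,

$$Z-f_{\mathbf d}=\sum_j\lambda_j\,g_1^{d^j}(\tilde u_j)\ \ge\ \tfrac14\varepsilon^{2r-2}\big(\|\pi-B\lambda\|_1-32\varepsilon^2m^2\big). \tag{10}$$

Now take $(\zeta^*,\pi^*,y^*)\in Q^*$ and a point $(\zeta,\pi,y)\in Q_0$ within $\theta m^{O(1)}$ of it. If $Z\ge f_{\mathbf d}$ at the second point, then $Z\ge f_{\mathbf d}-\theta m^{O(1)}$ at the first.

Otherwise, (10) gives $\|\pi^*-B\lambda\|_1\le33\varepsilon^2m^2$ for small $\theta$. Multiplying by $B^+$, we see that $\lambda$ is within $o(1)$ of the integer vector $B^+\pi^*$. Since $\lambda$ is nonnegative and sums to 1, that vector is some $\mathbf e_j$. So the integer vector $\zeta^*$ is within $o(1)$ of $(j,j^2)$, and must equal it. By (9), our point lies in $\iota_j(T)$. Proposition 7 then gives $Z\ge f_{\mathbf d}-\theta m^{O(1)}$ in this case as well.

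A sufficiently small $\theta$ thus yields any prescribed error $m^{-c'}$. ■

### 4.4 Facets of the assembled polytope

We now place one model over each vertex of a cube. Large translations in the integer coordinates allow those coordinates to contribute to the dimension of $\mathcal A_k$.

**Proposition 9** *Suppose $s+p+1\le2^s$. For each $w\in\{0,1\}^s$, let $\mathcal L_w\subseteq D^{q_w}$ be realizable in $\mathbb Z^p\times\mathbb R^n$, with $|\mathcal L_w|\ge2$. Put $k:=\sum_wq_w$, and suppose $2k=s+p+n$. Then some polytope in $\mathbb R^{2k}$, given by $O(m)$ short inequalities, has an integer hull with at least $\prod_w|\mathcal L_w|$ facets.*

**Proof.** Take models $(Q_w,R_w)$ with error $\nu/2$, where $\nu$ is a sufficiently small power of $m$. Partition $[k]$ into sets $I_w$ of size $q_w$. By padding with zeros, regard $R_w$ as a map into $\mathcal A_k$ that uses the indices $I_w$. Put $\mathcal L:=\prod_w\mathcal L_w\subseteq D^k$.

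*(a) A model of $\mathcal L$ with a bijective map.* Since $2^s\ge s+p+1$, we can choose $\tau_w\in\{0,1\}^p$ so that the points $(w,\tau_w)$ affinely span $\mathbb R^{s+p}$. The map

$$(\lambda,X,Z)\mapsto\sum_w\sum_{j\in I_w}\lambda_j\,(w,\tau_w)$$

is then onto $\mathbb R^{s+p}$. Complete it, by a map $\Gamma'$ into $\mathbb R^n$, to a rational affine bijection $\Gamma:\mathcal A_k\to\mathbb R^{2k}$ that does not depend on $m$.

For a large short integer $1/\theta$, define

$$\kappa_w(\pi,y):=\big(w,\ \pi+\tau_w/\theta,\ \Gamma'(R_w(\pi,y))+\theta y\big),\qquad R(w,\pi,y):=\Gamma^{-1}(w,\theta\pi,y).$$

As before, for all but $O(1)$ values of $\theta$, each $\kappa_w$ is a bijection onto the flat over $w$. It preserves integrality of $\pi$ in both directions. Moreover, $R\circ\kappa_w$ differs from $R_w$ by $\theta m^{O(1)}$ on $Q_w$.

Define $Q$ by restricting the first $s$ coordinates to $[0,1]^s$ and adding the inequalities of every $\kappa_w(Q_w)$. Relax the latter by a large short multiple of the $\ell_1$-distance from $w$, which is an affine function on the cube. The part of $Q$ over $w$ is then exactly $\kappa_w(Q_w)$. For small $\theta$, the pair $(Q,R)$ is a model of $\mathcal L$ with error $\nu$.

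*(b) Making all variables integer.* Multiply the $n$ continuous variables by the common denominator of the witnesses, and require them to be integer as well. This keeps every witness and introduces no new points. Let $K'\subseteq\mathcal A_k$ be the image of the resulting integer hull under the correspondingly rescaled bijection $R$.

*(c) Counting facets.* Regard $Z$ as the vertical coordinate, and fix $\mathbf d\in\mathcal L$. Consider the $2k$ points

$$(\mathbf e_j,x\mathbf e_j,x^2),\qquad j\in[k],\quad x\in\{\bar x_1(d^j),\ \bar x_1((d^j)^-)\}.$$

They lie on the graph of $f_{\mathbf d}$. Their projections to $(\lambda,X)$-space form a full-dimensional simplex with short vertices that do not depend on $\nu$. So the projections of their witnesses form a simplex $\Sigma$ of volume at least $m^{-O(1)}$.

Let $f$ be an affine piece of the lower envelope of $K'$ that is active at the centroid of $\Sigma$. Then $f-f_{\mathbf d}\le\nu m^{O(1)}$ at each vertex of $\Sigma$, while $f-f_{\mathbf d}\ge-\nu$ at the centroid. Hence $|f-f_{\mathbf d}|\le\nu m^{O(1)}$ at each vertex. By Cramer's rule, the coefficients of $X$ in $f$ and $f_{\mathbf d}$ differ by at most $\nu m^{O(1)}$.

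On the other hand, the numbers $\alpha_1(d)=2\bar x_1(d)-\varepsilon^{a-1}$, for $d\in D$, are pairwise at least $\varepsilon^{a-1}$ apart. For small $\nu$, different elements of $\mathcal L$ therefore give different lower facets of $K'$. ■

**Example.** Take $s=2$, $p=0$, $a=3$, and $\mathcal L_w=D$ for all four $w$. We obtain a system of $O(m)$ short inequalities in eight variables whose integer hull has at least $m^{12}$ facets. By Proposition 1, it has at most $m^4(\log m)^{O(1)}$ vertices. ■

**Theorem 2** *For each $t$ and all sufficiently large $m$, there are an $m\times t$ matrix $C$ and a vector $b$, with positive integer entries bounded by $m^{O(1)}$, such that $P_{\rm KC}(C,b)$ has at least $m^{E'(t)}$ facets. Here*

$$E'(t)=\frac{t^2}{4}-\frac{t\log t}{8}-O(t).$$

**Proof.** We may assume that $t$ is large. Put $k:=\lfloor(t-1)/2\rfloor$, and choose an even $s$ with $2\sqrt k\le2^s<8\sqrt k$. Write $k=\sum_wq_w$ with $2^s$ nearly equal positive parts, and set

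$$r:=\lceil k/2^s\rceil+1\le\tfrac12\sqrt k+2,\qquad a:=k-1-s/2.$$

Then $q_w<r<a$ and $q_w(2r+3)\le k/2+O(\sqrt k)\le2a-r$. So Proposition 8 supplies the sets $\mathcal L_w$.

With $p=r+2$ and $n=2a-r$, we have $s+p+1\le2^s$ and $s+p+n=2k$. Proposition 9 gives a polytope in $\mathbb R^{2k}$ whose integer hull has $\Omega(m^{ak})$ facets, where

$$ak=k^2-\frac{ks}{2}-k=\frac{t^2}{4}-\frac{t\log t}{8}-O(t).$$

It remains to put the system in covering form. After taking a product with $[0,1]$ if necessary, the polytope lies in $\mathbb R^{t-1}$. Translate it by a short integer vector so that it lies in $\{x\ge0:\sum_jx_j\le b_0\}$ for a short positive integer $b_0$. Write its inequalities as $a_ix\ge b_i'$ with short integer data. For $y=(x,y_t)\in\mathbb Z^t_+$, impose

$$\sum_{j=1}^ty_j\ge b_0,\qquad a_ix+H\sum_{j=1}^ty_j\ge b_i'+Hb_0\quad\text{for all }i.$$

A large short integer $H$ makes all the data positive. The face $\sum_jy_j=b_0$ of the new integer hull is affinely equivalent to the old one, and a polyhedron has at least as many facets as any of its faces.

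Finally, rescale $m$ by a constant so that there are at most $m$ rows, and repeat rows as needed. The constant factors are absorbed into the exponent. ■

These systems have size $O(\log m)$. Theorems 1 and 2 therefore prove (1), both for general systems and for covering systems.

## 5 Conclusions

We have determined, up to a term linear in $t$, the exponent of $m$ in the maximum number of facets of an integer hull in dimension $t$.

The result bears on the practice of deriving facets from small subproblems. For fixed $j$, Theorem 1 shows that the $j$-row subsystems of our examples have at most $m^j(\log m)^{O(1)}$ facets altogether. If $j<E'(t)$, then only a vanishing fraction of the facets of $P_{\rm KC}(C,b)$ come from any $j$-row subsystem. In these examples, almost every facet needs roughly $t^2/4$ constraints at once.

The exact value of $e(t)$ remains open. Our upper bound improves on $\lfloor t/2\rfloor^2$ only for large $t$, so small dimensions will need a different argument. It would also be interesting to find the best power of $\varphi$ that can accompany the exponent in (1).
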